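# Bayesian Learning with Unknown Payoff Perturbations: Unavoidable Equilibria and the Index

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which equilibria Bayesian learning can rule out in infinitely repeated games with perfect monitoring and smoothly perturbed payoffs. Call prior beliefs *universal* if, for all stage games, discount factors and smooth perturbations of any size, the players almost surely learn to predict each other and approach the equilibrium set of the perturbed stage game. We construct universal priors under which play converges to an equilibrium of index $+1$ whenever all equilibria are regular. Our main result is a converse. Suppose that there are two players, or that one of the $n$ players has at least $2n-1$ actions. Then, for every perturbation and almost every stage game, *all* universal priors converge to *each* equilibrium of index $+1$ with positive probability. If the priors are only required to predict, the converse still holds for sufficiently impatient players. For any fixed discount factors, it also holds near strict equilibria under sufficiently small logit noise.

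## 1 Introduction

We determine which equilibria Bayesian learning can rule out when it has to work in every repeated game. Each player maximizes a discounted sum of smoothly perturbed payoffs against a prior belief. Priors are universal if they almost surely lead to correct predictions and to equilibrium play of the perturbed stage game, whatever the payoffs, discount factors and perturbations. Suppose that there are two players, or that one of the $n$ players has at least $2n-1$ actions. We show that, in almost every stage game, the equilibria that all universal priors reach with positive probability are exactly those of fixed point index $+1$. A single profile of priors reaches no others.

Kalai and Lehrer (1993) proved that Bayesian learning leads to Nash equilibrium under an absolute continuity condition. Nachbar (1997, 2005) and Foster and Young (2001) showed how hard it is to combine prediction with optimization; see also Norman (2022). Noguchi (2007, 2015) then obtained a general positive result. For each $\varepsilon>0$, one profile of priors, chosen without knowledge of payoffs or perturbations, leads to $\varepsilon$-Nash equilibrium in every slightly perturbed repeated game.

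That theorem leaves open *which* equilibrium is played, and one might hope to design the priors so as to secure a good one. Sandroni (2000) derives cooperation from Bayesian learning in coordination games. Jindani (2022) and Wang and Wu (2026) obtain selection results for particular non-Bayesian testing rules. Our question concerns all universal priors at once.

An example shows what the answer entails. Two players choose among three actions and receive zero unless they match. The three matches pay $(1,1)$, $(1,1)$ and $(1,2)$. There are three pure equilibria, three that mix two actions, and a completely mixed one, which is the worst for both players. Add small logit noise. Universal priors can exclude the three partly mixed equilibria. No universal priors can exclude the completely mixed one, although it is unstable under the smooth best response dynamic.

The proof of the converse has two parts. First, play that settles at an equilibrium eventually reveals almost nothing about the perturbations away from it. So, if the equilibrium is unique for *some* perturbation that agrees locally with the true one, universal priors reach it with positive probability. This resembles incomplete learning in bandit problems (Rothschild (1974)). Second, under our assumptions, every equilibrium of index $+1$ can be made unique by such a change of perturbation.

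The second part is inspired by the theory of sustainable equilibria of Myerson (1996) and Hofbauer (2000). Von Schemde and von Stengel (2008), for two players, and Govindan, Laraki and Pahl (2023), in general, characterize index $+1$ by the possibility of making an equilibrium unique through added inferior actions. We must keep the action sets fixed, so we need a different construction.

The known dynamic role of the index is mainly negative: index $+1$ is necessary for a regular equilibrium to be stable under a large class of dynamics (Demichelis and Ritzberger (2003)). Particular processes such as stochastic fictitious play also avoid unstable equilibria of index $+1$ (Benaïm and Hirsch (1999)). Our results show the price of doing so. Under the assumptions of Theorem 2, priors that avoid such an equilibrium almost surely fail to converge for some other perturbation of the same game.

Three limits should be kept in mind. The positive probabilities we obtain may be small. Universality asks for exact convergence and allows large and asymmetric perturbations, so it is stronger than the property Noguchi establishes. We also do not study his additional requirement that priors learn a prescribed set of strategies.

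Section 2 gives the model and Section 3 the results. Sections 4 and 5 construct universal priors. Sections 6 and 7 prove the converse. Section 8 treats priors that only predict, and Section 9 discusses implications. Longer proofs are in the appendices.

## 2 The Model and Concepts

### 2.1 Basic model and notation

Players $i=1,\dots,n$, $n\ge2$, have fixed finite action sets $A_i$, each with at least two elements. Let $A=\prod_iA_i$, $X_i=\Delta(A_i)$ and $X=\prod_iX_i$. We identify $a\in A$ with a vertex of $X$ and write $y[a]=\prod_iy_i[a_i]$ for $y\in X$. Let $T_i\subset\mathbb R^{A_i}$ be the space of vectors with zero sum, and $T=\bigoplus_iT_i$. Norms are Euclidean, and $*$ denotes the adjoint.

Stage payoffs $u_i:A\to\mathbb R$ are extended multilinearly. Monitoring is perfect. The set of finite histories is $H$, a history of length $t$ is $h_t$, and $h\cdot a$ is $h$ followed by $a$.

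### 2.2 Payoff perturbations

A *perturbation* is a continuous function $v_i:X_i\to\mathbb R$ that is $C^\infty$ on the interior, has a negative definite Hessian there, and satisfies $\|\nabla v_i\|\to\infty$ at the boundary. Derivatives are taken along $T_i$. The *logit* perturbation with noise $\lambda>0$ is $v_i(\pi)=-\lambda\sum_{a_i}\pi[a_i]\log\pi[a_i]$.

For $q\in\mathbb R^{A_i}$, let $b_i(q)$ maximize $\pi\cdot q+v_i(\pi)$. It is the interior point at which $-\nabla v_i$ equals the projection of $q$ on $T_i$. The map $b_i$ is smooth.

An *environment* is a triple $e=(u,\delta,v)$ of payoffs, discount factors $\delta_i\in[0,1)$ and perturbations. We write $\hat\delta=\max_i\delta_i$.

### 2.3 Bayesian learning

As in Noguchi (2007), a prior of player $i$ is represented by behavior strategies $\rho^i_j:H\to X_j$, $j\ne i$. We call $\rho^i(h)$ the player's *forecast*. The optimal strategy and the value function are determined by

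$$
\begin{aligned}
Q_i(h)[a_i]&=u_i(a_i,\rho^i(h))+\delta_i\sum_{a_{-i}}\rho^i(h)[a_{-i}]\,W_i(h\cdot a),\\
W_i(h)&=\max_{\pi\in X_i}\{\pi\cdot Q_i(h)+v_i(\pi)\},\qquad \sigma_i(h)=b_i(Q_i(h)),
\end{aligned}
\tag{1}
$$

where $W_i$ is the unique bounded solution. Let $\mu_e$ be the law of play under $\sigma$. Since the $Q_i$ are bounded, there is $\ell>0$, depending only on $e$, such that $\sigma(h)[a]\ge\ell$ for all $h$ and $a$.

### 2.4 Equilibria and their index

Let $z_i(y)$ be the projection of $(u_i(a_i,y_{-i}))_{a_i}$ on $T_i$, and let $F_i(y)=b_i(z_i(y))$. An *equilibrium* of $(u,v)$ is a fixed point of $F$. Equivalently, it is a zero of

$$\Psi(y)=\big(-\nabla v_i(y_i)-z_i(y)\big)_i .$$

Repeating an equilibrium is subgame perfect in the perturbed repeated game.

At an interior point $x$, let $P$ be the block diagonal operator on $T$ with blocks $P_i=-D^2v_i(x_i)$. Let $J=Dz(x)$, with blocks $J_{ij}:T_j\to T_i$ and $J_{ii}=0$. Then $D\Psi(x)=P-J$. At an equilibrium, $DF(x)=P^{-1}J$.

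**Definition 1** *An equilibrium is regular if $\det(P-J)\neq0$. Its index is then the sign of this determinant, which is also the sign of $\det(I-DF(x))$.*

With two players, $J$ does not depend on $x$, and $u$ is a *weighted potential game* if $J_{21}^*=\alpha J_{12}$ for some $\alpha>0$.

### 2.5 Universal priors and unavoidable equilibria

Along a path of play, the players *learn to predict* if $\rho^i_j(h_t)-\sigma_j(h_t)\to0$ for all $i\ne j$. *Learning succeeds* if, in addition, the distance from $\sigma(h_t)$ to the set of equilibria tends to zero. *Learning converges to $x$* if the players learn to predict and $\sigma(h_t)\to x$.

**Definition 2** *A profile of priors is universal if learning succeeds almost surely in every environment. An equilibrium $x$ is unavoidable in $e$ if, under every universal profile, learning converges to $x$ with positive $\mu_e$-probability.*

Scaling $u_i$ and $v_i$ by the same positive number does not change behavior. Hence priors that work for all games and all perturbations below one fixed bound are already universal.

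## 3 Main Results

The first result gives universal priors that exclude index $-1$.

**Theorem 1** *For any number of players and any action sets, there are universal priors under which, in every environment, the following hold almost surely.*

*(1) Every limit point $x$ of $\sigma(h_t)$ is an equilibrium with $\det(I-DF(x))\ge0$.*

*(2) If a limit point is regular, learning converges to it.*

For the converse with many players, we need one player who interacts with the others in sufficiently many ways.

**Definition 3** *The rank condition holds at $x$ if there is a player $k$ such that*

*(R1) for some $w_j\in T_j$, $j\ne k$, the $2(n-1)$ vectors $J_{kj}w_j$ and $J_{jk}^*w_j$ are linearly independent;*

*(R2) $\operatorname{rank}J_{kj}\ge\min\{2,\dim T_j\}$ for all $j\ne k$.*

**Theorem 2** *Let $x$ be a regular equilibrium of $(u,v)$ with index $+1$. Assume one of the following:*

*(a) $n=2$, and either some player has two actions or $u$ is not a weighted potential game;*

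*(b) the rank condition holds at $x$.*

*Then there are perturbations $v'$ with the following property. For all discount factors $\delta$ and all priors, if learning succeeds with positive probability in $(u,\delta,v')$, then it converges to $x$ with positive probability in $(u,\delta,v)$.*

The priors in Theorem 2 may be designed with full knowledge of $u$, $\delta$, $v$ and $v'$. They need only be the same in the two environments.

**Lemma 1** *Fix $v$. For Lebesgue almost every $u$, all equilibria are regular. If some player has at least $2n-1$ actions, then for almost every $u$ they also all satisfy the rank condition.*

**Proof.** See Appendix C. ■

If $n=2$, either some player has at least $3=2n-1$ actions, or case (a) of Theorem 2 applies. Theorems 1 and 2 and Lemma 1 therefore give the characterization.

**Theorem 3** *Suppose that $n=2$ or that some player has at least $2n-1$ actions. For every $v$, almost every $u$ and every $\delta$, an equilibrium is unavoidable if and only if it has index $+1$. In these environments, learning under the priors of Theorem 1 converges almost surely, and the support of its limit is exactly the set of equilibria of index $+1$.*

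Priors that only predict may lead patient players to history-dependent equilibria. The last theorem covers such priors in two cases.

**Theorem 4** *In each of the following cases, any priors under which the players almost surely learn to predict in every environment converge to $x$ with positive probability in $(u,\delta,v)$.*

*(1) The equilibrium $x$ satisfies the assumptions of Theorem 2, and $\hat\delta$ is below a positive bound depending on $(u,v,x)$.*

*(2) The game $u$ has a strict Nash equilibrium $\bar a$, the discount factors are arbitrary, and $v$ is logit with noise $\lambda$ below a positive bound depending on $(u,\delta)$. Here $x=x^\lambda$ is an equilibrium that tends to $\bar a$ as $\lambda\to0$.*

Part (2) places no restriction on the numbers of players and actions.

## 4 Prior Belief Formation

All players use one public forecast $y(h)\in X$, so that $\rho^i_j(h)=y_j(h)$. The use of a public forecast chosen by a fixed point argument follows Kakade and Foster (2008). Epochs of testing and revision are used by Foster and Young (2003) and Noguchi (2007).

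### 4.1 Epochs

Epoch $r=1,2,\dots$ starts with a *base point* $x_r\in X$, where $x_1$ is arbitrary. (In Sections 4 and 5 the subscripts $r$ and $l$ count epochs.) It has two phases.

In the *test phase*, for each $a\in A$ in turn, the forecast is held at

$$y_{r,a}=x_r+(a-x_r)/r$$

for $r^5$ periods. Let $\hat F_{r,a}\in X$ be the profile of empirical action frequencies in these periods.

In the *waiting phase*, the forecast is $x_r$ for $r$ periods, and the actions taken are never used. This phase makes current actions nearly irrelevant to continuation values, as Noguchi's transition phases do.

### 4.2 Choosing the next base point

Let $\mathcal G_K$ be the set of smooth maps $g:X\to\operatorname{int}X$ whose first and second derivatives have norm at most $K$. Let $K_r$ be the least positive integer $K$ for which some $g\in\mathcal G_K$ satisfies

$$\|g(y_{l,a})-\hat F_{l,a}\|\le l^{-2}\qquad\text{for all }a\in A\text{ and }K\le l\le r. \tag{2}$$

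It exists because (2) is vacuous for $K=r+1$. Choose such a map $g_r\in\mathcal G_{K_r}$, and put

$$Z_r=\{y\in X: g_r(y)=y,\ \det(I-Dg_r(y))\ge0\}.$$

This set is compact. It is also nonempty: otherwise all fixed points of $g_r$ would be regular of index $-1$, whereas their indices sum to one by the Lefschetz–Hopf theorem. Let $x_{r+1}$ be a point of $Z_r$ nearest to $x_r$.

All choices are fixed in advance as functions of the test data. This defines priors that depend only on the action sets.

## 5 Convergence to Equilibria of Index $+1$

Fix an environment.

**Lemma 2** *In every period of epoch $r$, $\|\sigma(h)-F(y(h))\|\le C\hat\delta^{\,r}$, where $C$ depends only on the environment. Almost surely, $\|\hat F_{r,a}-F(y_{r,a})\|\le r^{-2}$ for all $a$ and all large $r$.*

**Proof.** In a waiting phase, the current action profile affects no later forecast, so $W_i(h\cdot a)$ does not depend on $a$. In a test phase, the forecasts of the next $r$ periods are already determined. Iterating (1) over these periods shows that $W_i(h\cdot a)$ varies with $a$ by $O(\delta_i^r)$. Since $b_i$ ignores constants and is Lipschitz on bounded sets, the first claim follows.

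By Azuma's inequality, $\hat F_{r,a}$ differs by more than $r^{-2}/2$ from the average of $\sigma$ over its $r^5$ periods with probability $O(e^{-cr})$, for some $c>0$. The Borel–Cantelli lemma gives the second claim. ■

**Proof of Theorem 1.** Consider a path on which Lemma 2 holds. For some integer $K$, the true map $F$ belongs to $\mathcal G_K$ and satisfies (2) for all $r$. Thus $K_r\le K$ for all $r$. Constants below may depend on $K$.

Let $d_r=g_r-F$. Its first two derivatives are bounded by $2K$, and $\|d_r(y_{l,a})\|\le2l^{-2}$ for $K\le l\le r$. By Taylor's formula,

$$d_r(x_l)+Dd_r(x_l)(a-x_l)/l=O(l^{-2})\qquad\text{for all }a\in A.$$

Differences of vertices span $T$, so $Dd_r(x_l)$ and $d_r(x_l)$ are both $O(1/l)$. Consequently,

$$\|d_r(y)\|+\|Dd_r(y)\|\le C\big(1/l+\|y-x_l\|\big)\qquad(y\in X,\ K\le l\le r). \tag{3}$$

Fix $l_0\ge K$. Then $\min_{l_0\le l\le r}\|x_{r+1}-x_l\|\to0$, since otherwise the compact set $X$ would contain an infinite uniformly separated set. Apply (3) at $y=x_{r+1}$, let $r\to\infty$, and then let $l_0\to\infty$. We obtain $d_r(x_{r+1})\to0$ and $Dd_r(x_{r+1})\to0$. As $x_{r+1}\in Z_r$,

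$$F(x_r)-x_r\to0,\qquad\liminf_r\det(I-DF(x_r))\ge0 .$$

By Lemma 2, the forecasts and the mixed actions in epoch $r$ are all within $o(1)$ of $x_r$. This proves universality and (1).

Suppose now that $x_r\to x$ along a subsequence and that $x$ is regular. By (3) with $l=r$, we have $g_r(x_r)-x_r\to0$ and $Dg_r(x_r)\to DF(x)$ along this subsequence. The point $x$ is interior, and the second derivatives of the $g_r$ are uniformly bounded. The inverse function theorem therefore gives a point of $Z_r$ within $o(1)$ of $x_r$. Hence $x_{r+1}\to x$ along the same subsequence.

Take a closed ball around $x$ containing no other equilibrium. If the base points moved from inside this ball to outside it infinitely often, the points of departure would converge to $x$. So would their successors, a contradiction. Thus the base points eventually remain in the ball and converge to $x$. This proves (2). ■

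## 6 Sustainable Equilibria Are Unavoidable

From here on the priors are arbitrary. We borrow Myerson's term for the following counterpart of his notion.

**Definition 4** *An equilibrium $x$ of $(u,v)$ is sustainable if there are perturbations $v'$, with $v_i'=v_i$ near $x_i$ for each $i$, such that $x$ is the only equilibrium of $(u,v')$.*

We first record a consequence of full support.

**Lemma 3** *Let $B\subset H$ and $k\ge1$. Almost surely, if $h_t\in B$ for only finitely many $t$, then only finitely many $h_t$ have an extension by at most $k$ periods that lies in $B$.*

**Proof.** Let $E_s$ be the event that $h_t\notin B$ for all $t\ge s$. By Lévy's zero–one law, $\mu_e(E_s\mid h_t)\to1$ almost surely on $E_s$. If $t\ge s$ and $h_t$ has such an extension, then $\mu_e(E_s\mid h_t)\le1-\ell^k$. ■

**Lemma 4** *Let $x\in X$ be interior, and let $v_i'=v_i$ near $x_i$ for each $i$. For any priors, if learning converges to $x$ with positive probability in $(u,\delta,v')$, then it does so in $(u,\delta,v)$.*

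**Proof.** See Appendix A. ■

For myopic players this is immediate, since behavior near $x$ is identical in the two environments. A forward-looking player also values distant contingencies in which the perturbations differ, so the two strategies may differ in every period. The proof shows that these differences are summable along convergent paths.

If $x$ is sustainable through $v'$, then success of learning in $(u,\delta,v')$ means convergence to $x$. By Lemma 4, the conclusion of Theorem 2 holds for $x$.

## 7 Sustaining Equilibria of Index $+1$

It remains to prove the following.

**Proposition 1** *Under the assumptions of Theorem 2, $x$ is sustainable.*

Let $\Omega$ be the convex cone of symmetric, positive definite, block diagonal operators on $T$. Given $J$, put

$$\Omega_+=\{R\in\Omega:\det(R-J)>0\}.$$

The operators $R\in\Omega$ for which $R-J$ has positive definite symmetric part form a convex subset of $\Omega_+$. It contains $\Lambda I$ for all large $\Lambda$. Let $\Omega_\infty$ be the connected component of the open set $\Omega_+$ that contains this subset.

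**Lemma 5** *If $P\in\Omega_\infty$ at an equilibrium $x$, then $x$ is sustainable.*

**Lemma 6** *If $J$ satisfies the rank condition, then $\Omega_+=\Omega_\infty$.*

**Proof.** See Appendix B for both lemmas. ■

Lemma 5 turns a path from $P$ to $\Lambda I$ into a perturbation whose curvature follows the path as the distance from $x$ grows. Lemma 6 finds the path. We shall use an elementary fact twice:

$(*)$ *If linear maps $B$ and $C$ take linearly dependent values at every point, and $\operatorname{rank}B\ge2$, then $C$ is a multiple of $B$.*

Indeed, write $Cw=\alpha(w)Bw$ when $Bw\neq0$. If $Bw$ and $Bw'$ are independent, evaluation at $w+w'$ gives $\alpha(w)=\alpha(w')$. Any other pair can be compared through a third vector.

**Proof of Proposition 1 and Theorem 2.** Case (b) follows from Lemmas 5 and 6. In case (a), for $t\ge1$,

$$\det(tP-J)=\det(tP)\,\det\big(I-t^{-2}P_1^{-1}J_{12}P_2^{-1}J_{21}\big).$$

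If $\operatorname{rank}J_{12}\le1$, the last factor is $1-c/t^2$, and $c<1$ because the index is $+1$. If $J_{21}^*=\alpha J_{12}$ with $\alpha\le0$, the last factor is at least one. In both cases the ray $tP$ shows that $P\in\Omega_\infty$.

Otherwise $\operatorname{rank}J_{12}\ge2$, so both players have at least three actions, and (a) implies that $J_{21}^*$ is not a multiple of $J_{12}$. By $(*)$, the rank condition holds with $k=1$. Lemma 6 gives $P\in\Omega_\infty$ again.

Lemma 5 now gives sustainability, and Lemma 4 gives Theorem 2. ■

**Remark 1** *Proposition 1 needs the exception for weighted potential games. In such a game a maximizer of the perturbed potential is always an equilibrium. A saddle point is therefore never sustainable, whatever its index.*

## 8 Priors That Only Predict

We give a condition under which prediction alone forces convergence.

**Lemma 7** *For each $u$ there is a constant $C_u$ with the following property. Let $x$ be an equilibrium of $(u,v')$, and let $\Psi'$ be the map of Section 2.4 for $(u,v')$. Suppose that*

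$$\|y-x\|\le\kappa\|\Psi'(y)\|\quad\text{for all interior }y,\qquad \kappa C_u\frac{\hat\delta}{1-\hat\delta}<1. \tag{4}$$

*If the players almost surely learn to predict in $(u,\delta,v')$, then learning almost surely converges to $x$ there.*

**Proof.** By Lemma 3, almost surely the prediction errors at $h_t\cdot h$ tend to zero for every fixed finite $h$. On such a path, any sequence of dates has a subsequence along which the forecasts, mixed actions and values at $h_t\cdot h$ converge for every $h$. The limits $\sigma$ and $W$ satisfy (1), with perturbations $v'$ and forecasts $\rho^i=\sigma_{-i}$. It suffices to show that $\Delta=\sup_h\|\sigma(h)-x\|$ is zero.

Let $W_i^\circ$ be the value of repeating $x$. The maximum in (1) is $1$-Lipschitz in $Q_i$ for the maximum norm. Hence

$$\sup_h|W_i(h)-W_i^\circ|\le c_u\Delta+\delta_i\sup_h|W_i(h)-W_i^\circ|,$$

where $c_u$ depends only on $u$. The first-order condition says that $\Psi_i'(\sigma(h))$ is the projection on $T_i$ of the vector

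$$\Big(\delta_i\sum_{a_{-i}}\sigma_{-i}(h)[a_{-i}]\,\big(W_i(h\cdot a)-W_i^\circ\big)\Big)_{a_i}.$$

Thus $\|\Psi'(\sigma(h))\|\le C_u\hat\delta\Delta/(1-\hat\delta)$ for a suitable $C_u$. By (4), $\Delta=0$. ■

**Proof of Theorem 4.** By Lemmas 4 and 7, it suffices to find $v'$ that agrees with $v$ near $x$ and satisfies (4).

(1) Take $v'$ from Proposition 1. Then $x$ is the only zero of $\Psi'$, the derivative $D\Psi'(x)$ is invertible, and $\|\Psi'\|\to\infty$ at the boundary. So the first inequality of (4) holds for some finite $\kappa$. The second holds for small $\hat\delta$.

(2) On a small closed convex neighborhood of $\bar a$ in $X$, each $\bar a_i$ beats every other action by some margin $c>0$. For small $\lambda$, the map $F$ sends this neighborhood into itself and has a fixed point $x^\lambda$ there. Every action other than $\bar a_i$ has probability at most $e^{-c/\lambda}$ under $x_i^\lambda$. Thus, for $\xi\in T_i$,

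$$\xi\cdot P_i\xi=\lambda\sum_{a_i}\frac{\xi[a_i]^2}{x^\lambda_i[a_i]}\ge\frac{\lambda e^{c/\lambda}}{|A_i|}\|\xi\|^2 .$$

The least eigenvalue $p$ of $P$ therefore tends to infinity as $\lambda\to0$.

Apply construction (8) of Appendix B to the segment from $P$ to $\Lambda I$, where $\Lambda=\|P\|+p$. By (9) and (10), it gives perturbations that agree with $v$ near $x^\lambda$ and satisfy $-D^2v_i'\succeq(p-1)I$ everywhere. If $L$ is a Lipschitz constant of $z$, then

$$(y-x^\lambda)\cdot\Psi'(y)\ge(p-1-L)\|y-x^\lambda\|^2 .$$

So (4) holds with $\kappa=1/(p-1-L)$ once $\lambda$ is small. ■

## 9 Implications for Equilibrium Selection

### 9.1 Nash equilibria of the unperturbed game

For a Nash equilibrium $\bar x$ of $u$, let $\bar J$ be the compression of $J$ to the directions that preserve the supports of $\bar x$. The equilibrium is *regular* if unused actions are strictly worse and $\bar J$ is invertible. Its index is the sign of $\det(-\bar J)$, an empty determinant being one.

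**Corollary 1** *Let $u$ satisfy assumption (a) of Theorem 2, and let all its Nash equilibria be regular. For all sufficiently small logit noise, there is exactly one equilibrium near each Nash equilibrium $\bar x$, and there are no others. For every $\delta$, the equilibrium near $\bar x$ is unavoidable if and only if $\bar x$ has index $+1$.*

**Proof.** See Appendix C. ■

In the example of the introduction, $J_{12}$ and $J_{21}$ are positive definite and not proportional. An equilibrium that uses $k$ actions has index $(-1)^{k-1}$, so the completely mixed equilibrium is unavoidable. In the directions that exchange the first two actions, $DF$ has a positive eigenvalue of order $1/\lambda$. The equilibrium is therefore unstable under $\dot y=F(y)-y$.

Thus universal priors cannot guarantee payoff dominance, dynamic stability, or the play of a pure equilibrium when one exists. Theorem 4(2) adds a statement about the prisoner's dilemma. Fix the discount factors, however close to one, and let the logit noise be small enough. Then any priors that always predict converge, with positive probability, to nearly certain mutual defection.

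### 9.2 The role of unknown perturbations

The impossibility of Foster and Young (2001) rests on exact optimization, and smoothing removes it (Noguchi (2007)). Theorem 2 concerns smooth behavior. It arises because the priors must work without knowing how behavior is smoothed, as the next result confirms.

Fix $v$, and describe a game by its map $z$, an element of a finite-dimensional vector space. A *selection* $s$ assigns to each $z$ an equilibrium $s(z)$.

**Proposition 2** *Fix $v$. There are priors under which learning almost surely converges to $s(z)$ for all $u$ and $\delta$ if and only if $s$ is a pointwise limit of continuous maps.*

**Proof.** See Appendix C. ■

Such selections exist, because an upper hemicontinuous correspondence with nonempty compact values in $X$ has a selection of Baire class one (Kuratowski and Ryll-Nardzewski (1965)). Changing a selection at one game preserves this property. So, when $v$ is known, any given equilibrium of any given game is the almost sure limit under priors that converge in all games.

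Two questions remain open. We do not characterize unavoidable equilibria when $n\ge3$ and every player has fewer than $2n-1$ actions. Nor do we characterize them for patient players whose priors are only required to predict.

## Appendix A: Proof of Lemma 4

Primes refer to $(u,\delta,v')$. Let $U_i$ be an open neighborhood of $x_i$ on which $v_i'=v_i$. Put $D_i(h)=|W_i(h)-W_i'(h)|$, which is bounded. The constant $C$ may change from line to line.

Suppose that $\sigma_i'(h)\in U_i$. Then $\sigma_i'(h)$ is a local, and hence global, maximizer of the concave function $\pi\cdot Q_i'(h)+v_i(\pi)$, with maximum $W_i'(h)$. Therefore $\sigma_i'(h)=b_i(Q_i'(h))$ and, at $h$,

$$\sigma_i'\cdot(Q_i-Q_i')\le W_i-W_i'\le\sigma_i\cdot(Q_i-Q_i'). \tag{5}$$

The stage payoffs cancel in $Q_i-Q_i'$. It follows that

$$D_i(h)\le\delta_i\max_aD_i(h\cdot a),\qquad\|\sigma_i(h)-\sigma_i'(h)\|\le C\max_aD_i(h\cdot a). \tag{6}$$

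**Step 1: the strategies agree in the limit.** Consider the event that the forecasts and $\sigma'(h_t)$ converge to $x$. Apply Lemma 3 under $\mu'$ to the set of histories at which $\sigma_i'\notin U_i$. Almost surely on this event, for each $k$ and all large $t$, (6) holds at all extensions of $h_t$ by at most $k$ periods. Iterating gives $\max_aD_i(h_t\cdot a)\le C\delta_i^k$. Hence $\sigma(h_t)\to x$ as well. So the event $E$ that the forecasts, $\sigma(h_t)$ and $\sigma'(h_t)$ all converge to $x$ has $\mu'(E)>0$.

**Step 2: the differences are summable.** Fix $\gamma\in(\hat\delta,1)$. Call $h$ *good* if all forecasts and both mixed action profiles at $h$ are within $\eta$ of the corresponding components of $x$. As $x$ is interior, we can choose $\eta>0$ so that, at every good history, $\sigma_i'(h)\in U_i$ and

$$\delta_i\max\{\sigma_i(h)[a_i],\sigma_i'(h)[a_i]\}\,\rho^i(h)[a_{-i}]\le\gamma\,\sigma'(h)[a]\qquad\text{for all }i,a.$$

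By (5), at a good history,

$$D_i(h_t)\le\gamma\,\mathbb E'[D_i(h_{t+1})\mid h_t]. \tag{7}$$

Let $\tau$ be the first $t\ge t_0$ at which $h_t$ is not good, where $t_0$ is chosen so that $\mu'(E\cap\{\tau=\infty\})>0$. For $t\geq t_0$, put $d_t=\mathbb E'[D_i(h_t);\tau\ge t]$. By (7),

$$d_t\le C\mu'(\tau=t)+\gamma d_{t+1}.$$

Sum this inequality over $t_0\le t\le t_1$. Since the $d_t$ are bounded, $(1-\gamma)\sum_{t=t_0}^{t_1}d_t$ is bounded independently of $t_1$. Thus $\sum_td_t<\infty$.

By (6) and full support,

$$\mathbb E'\big[\|\sigma_i(h_t)-\sigma_i'(h_t)\|;\tau>t\big]\le Cd_{t+1}.$$

Hence $\sum_t\|\sigma(h_t)-\sigma'(h_t)\|<\infty$, $\mu'$-almost surely on $\{\tau=\infty\}$.

**Step 3: change of measure.** The likelihood ratio $\mu(h_t)/\mu'(h_t)$ converges $\mu'$-almost surely to the density $f$ of the absolutely continuous part of $\mu$. It is a product of factors $\sigma(h_s)[a]/\sigma'(h_s)[a]$, whose numerators and denominators are bounded away from zero. By Step 2, $f>0$ almost surely on $\{\tau=\infty\}$. Therefore

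$$\mu(E)\ge\int_{E\cap\{\tau=\infty\}}f\,d\mu'>0.\qquad\blacksquare$$

## Appendix B: Making an Equilibrium Unique

### B.1 Proof of Lemma 5

Choose $L$ with $\|z(y)-z(y')\|\le L\max_i\|y_i-y_i'\|$ on $X$. Fix a large $\Lambda>\|P\|+L$ and a smooth path $R:[0,1]\to\Omega_+$ from $P$ to $\Lambda I$. Constants in $O(\cdot)$ below do not depend on $\varepsilon$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For small $\varepsilon>0$, put

$$\theta(r)=\chi\big(1+\varepsilon\log(r/\varepsilon)\big),\qquad\theta(0)=0 .$$

Then $\theta$ vanishes near zero and equals one for $r\ge\varepsilon$. Moreover, $r\theta'(r)$ and $r^2\theta''(r)$ are $O(\varepsilon)$. Define

$$v_i'(x_i+\xi_i)=v_i(x_i+\xi_i)-\tfrac12\,\xi_i\cdot\big[R_i(\theta(\|\xi_i\|))-P_i\big]\xi_i. \tag{8}$$

This function agrees with $v_i$ near $x_i$ and inherits the boundary condition. For $\|\xi_i\|\le\varepsilon$, differentiation gives

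$$
\begin{aligned}
-D^2v_i'(x_i+\xi_i)&=R_i(\theta(\|\xi_i\|))+O(\varepsilon),\\
\nabla v_i'(x_i)-\nabla v_i'(x_i+\xi_i)&=R_i(\theta(\|\xi_i\|))\,\xi_i+O(\varepsilon\|\xi_i\|).
\end{aligned}
\tag{9}
$$

For $\|\xi_i\|\ge\varepsilon$, concavity of $v_i$ gives

$$
\begin{aligned}
-D^2v_i'(x_i+\xi_i)&\succeq(\Lambda-\|P\|)I,\\
\xi_i\cdot\big[\nabla v_i'(x_i)-\nabla v_i'(x_i+\xi_i)\big]&\ge(\Lambda-\|P\|)\|\xi_i\|^2.
\end{aligned}
\tag{10}
$$

So $v'$ is a profile of perturbations when $\varepsilon$ is small, and $x$ is an equilibrium of $(u,v')$.

Suppose that $x+\xi$ is another equilibrium, and let $m=\max_i\|\xi_i\|>0$. Then

$$\nabla v_i'(x_i)-\nabla v_i'(x_i+\xi_i)=z_i(x+\xi)-z_i(x)\qquad\text{for all }i. \tag{11}$$

If $m\ge\varepsilon$, take $i$ with $\|\xi_i\|=m$. Then (10) and (11) give $(\Lambda-\|P\|)m^2\le Lm^2$, which is false.

If $m<\varepsilon$, the right side of (11) is $(J\xi)_i+O(\varepsilon m)$. Also, whenever $\xi_i\ne0$,

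$$|\theta(\|\xi_i\|)-\theta(m)|\,\|\xi_i\|\le C\varepsilon\|\xi_i\|\log(m/\|\xi_i\|)\le C\varepsilon m .$$

We may therefore replace $\theta(\|\xi_i\|)$ by the common value $\theta(m)$ in the second line of (9). This yields

$$\big[R(\theta(m))-J\big]\xi=O(\varepsilon m).$$

The inverses of $R(s)-J$ are uniformly bounded on $[0,1]$, so this is impossible for small $\varepsilon$. ■

### B.2 Proof of Lemma 6

We prove the statement for arbitrary Euclidean spaces $T_i$, by induction on their total dimension. Let $k=1$ in the rank condition. A player whose space is zero is deleted, and the statement is trivial if only player 1 remains.

**Base case: $\dim T_j=1$ for all $j\neq1$.** Normalize the $w_j$ to be unit vectors, and put $G=R_1^{-1}$. Then $\det(R-J)=\det R_1\det S$, where

$$S=R_{-1}-J_{-1,-1}-J_{-1,1}\,G\,J_{1,-1}.$$

The $(j,l)$ entry of the last product is $(J_{j1}^*w_j)\cdot G(J_{1l}w_l)$. By (R1), the Gram matrix of these $2(n-1)$ vectors under $G$ can be any positive definite matrix. Its off-diagonal block can therefore be any matrix.

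So $(G,R_{-1})\mapsto S$ is an affine map from an open convex set onto the space of all square matrices of size $n-1$. It is an open map with convex fibers. Hence the preimage of the connected set $\{\det S>0\}$ is connected, and so is $\Omega_+$.

**Inductive step: $\dim T_j\ge2$ for some $j\ne1$.** Take $R\in\Omega_+$, and write $M=R-J$ and $N=M^{-1}$.

We first show that the block $N_{jj}$ is not symmetric for a dense set of $R$. Otherwise, being a rational function of $R$, it would be symmetric wherever defined. Take $R_j$ large and $R_l=tI$ for $l\notin\{1,j\}$, and let $t\to\infty$. Then $N_{jj}$ tends to $(R_j-J_{j1}R_1^{-1}J_{1j})^{-1}$. So $J_{j1}GJ_{1j}$ would be symmetric for all positive definite $G$, and hence for all symmetric $G$. Taking $G=pp^*$ shows that $J_{j1}p$ and $J_{1j}^*p$ are dependent for every $p$. By (R2) and $(*)$, $J_{j1}$ is a multiple of $J_{1j}^*$, contrary to (R1).

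Components of $\Omega_+$ are open, so we may assume that $N_{jj}$ is not symmetric.

For a subspace $V\subset T_j$, let $\Pi_V$ be the orthogonal projection on $V$, and let $N_V$ be the compression of $N$ to $V$. For an operator $Y$ on $V$, extended by zero,

$$\det(M+Y)=\det M\,\det(I+YN_V). \tag{12}$$

*Claim.* There is a nonempty open set of subspaces $V\subset T_j$, all of dimension one or all of dimension two, with the following properties. First, $\det N_V>0$. Second, for some positive semidefinite $Y$ on $V$, all the points $R+Y+t\Pi_V$, $t\ge0$, lie in the component of $R$.

If $w\cdot Nw>0$ for some $w\in T_j$, take the lines spanned by such vectors, with $Y=0$. The claim then follows from (12).

Otherwise the symmetric part of $N_{jj}$ is negative semidefinite. Take the planes $V$ on which its skew part is nonzero. For a symmetric operator $S_0$ and a skew operator $K_0$ on a plane,

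$$\det(S_0+K_0)=\det S_0+\det K_0,$$

and $\det K_0>0$ if $K_0\ne0$. Hence $\det N_V>0$. The inverse also has the form $N_V^{-1}=S_0+K_0$, with $S_0\preceq0$ and $K_0\ne0$. By (12), $\det(M+Y)$ has the sign of $\det(S_0+Y+K_0)$. This is positive along $Y=-sS_0$, $0\le s\le1$, and then along $-S_0+t\Pi_V$, $t\ge0$. The claim follows with $Y=-S_0$.

Choose $V$ in this open set so that the compression $J'$ of $J$ to $V^\perp$ satisfies the rank condition. This is possible because a generic nonzero subspace $T_j'\subset T_j$ contains a vector that can serve as $w_j$, and $J_{1j}$ has rank $\min\{\operatorname{rank}J_{1j},\dim T_j'\}$ on it. If $V=T_j$, player $j$ is deleted.

Let $R'$ be the compression of $R$ to $V^\perp$. By Jacobi's identity for complementary minors,

$$\det(R'-J')=\det M\,\det N_V>0 .$$

By induction there is a path $R'(s)$ of positive definite block diagonal operators, starting at $R'$, along which $\det(R'(s)-J')>0$, and such that $R'(1)-J'$ has positive definite symmetric part. Extend $R'(s)-R'$ by zero, and put

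$$R(s)=R+Y+t\Pi_V+R'(s)-R'.$$

For large $t$, all $R(s)$ belong to $\Omega$, and $R(1)-J$ has positive definite symmetric part. Uniformly in $s$,

$$\det(R(s)-J)=t^{\dim V}\big[\det(R'(s)-J')+O(1/t)\big]>0 .$$

So $R(0)\in\Omega_\infty$. By the claim, $R\in\Omega_\infty$. ■

## Appendix C: Remaining Proofs

### C.1 Proof of Lemma 1

Adding $c_i[a_i]$ to $u_i(a)$, where $c\in T$, leaves $J$ unchanged at every point. The equilibria of the modified game are the solutions of $\Psi(x)=c$. By Sard's theorem, they are all regular for almost every $c$.

Suppose that player $k$ has at least $2n-1$ actions, so that $\dim T_k\ge2(n-1)$. Fix nonzero vectors $w_j$. The rank condition with these vectors says that a certain polynomial in $(u,x)$, formed from squares of minors, is nonzero. This polynomial is not identically zero, since sums of two-player payoffs realize arbitrary blocks $J_{ij}$, $i\neq j$. Hence, for almost every $u$, the condition fails only on a null set of points $x$. The image of that set under the smooth map $\Psi$ is null. So, for almost every $c$, no equilibrium of the modified game lies in it.

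The exceptional sets of games are measurable, being projections of $\sigma$-compact sets. Fubini's theorem gives both assertions. ■

### C.2 Proof of Corollary 1

As $\lambda\to0$, logit equilibria accumulate only at Nash equilibria. Fix a Nash equilibrium $\bar x$ and an action $a_i^\circ$ in each support. Put $g_i(a_i,x)=u_i(a_i,x_{-i})-u_i(a_i^\circ,x_{-i})$. Near $\bar x$ the equilibrium equations can be written as

$$
\begin{aligned}
g_i(a_i,x)&=\lambda\log\big(x_i[a_i]/x_i[a_i^\circ]\big)&&\text{for used actions }a_i\neq a_i^\circ,\\
x_i[a_i]&=x_i[a_i^\circ]\,e^{g_i(a_i,x)/\lambda}&&\text{for unused actions }a_i.
\end{aligned}
$$

Unused actions are strictly worse, so the exponentials extend smoothly by zero to $\lambda\le0$. Regularity makes the derivative in $x$ invertible at $(\bar x,0)$. The implicit function theorem gives a unique nearby equilibrium $x^\lambda$, under which unused actions have exponentially small probability.

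We have $DF(x^\lambda)=\lambda^{-1}\Sigma(x^\lambda)J$, where $\Sigma_i(x)=\operatorname{diag}(x_i)-x_ix_i^*$. Up to an exponentially small error, $\Sigma(x^\lambda)$ is supported on the space of directions that preserve the supports. On that space, of dimension $d$ say, it tends to a positive definite operator $\bar\Sigma$. Hence

$$\det(I-DF(x^\lambda))=\lambda^{-d}\big[\det\bar\Sigma\,\det(-\bar J)+o(1)\big].$$

So $x^\lambda$ is regular and has the index of $\bar x$. Theorems 1 and 2 complete the proof. ■

### C.3 Proof of Proposition 2

For necessity, take $\delta=0$. The expectation of $\sigma(h_t)$ is then a continuous function of $z$, and it converges to $s(z)$.

For sufficiency, let $s$ be the pointwise limit of continuous maps $s_k$, which we may project into $X$. Use the epochs of Section 4.1, but hold each test forecast for $r^{2n+3}$ periods. The proof of Lemma 2 now gives $\|\hat F_{r,a}-F(y_{r,a})\|\le r^{-n-1}$ for all large $r$, almost surely. Applying the known map $-\nabla v_i$ yields estimates of $z_i(y_{r,a})$ with error $O(r^{-n-1})$. (If a frequency is on the boundary, use an arbitrary estimate.)

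Each pure action of an opponent is an affine combination of that opponent's test forecasts, with coefficients $O(r)$. Since $z_i$ is affine in each of its $n-1$ arguments, we obtain an estimate $\hat z_r$ with error $O(r^{-2})$. Thus $\|\hat z_r-z\|\le1/r$ eventually.

Choose $k(r)\to\infty$ so slowly that, for all large $r$, the map $s_{k(r)}$ varies by at most $1/k(r)$ between points at distance at most $1/r$ in the ball of radius $k(r)$. Take $s_{k(r)}(\hat z_r)$ as the next base point. The base points converge to $s(z)$ almost surely. Since $F(s(z))=s(z)$, so do the forecasts and the mixed actions. ■
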